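# Concurrent Training and Layer Pruning Can Take Time Exponential in the Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Guenter and Sideris prune the layers of a residual network during training by learning one Bernoulli gate per layer with projected stochastic gradient descent. The savings of their method depend on layers being removed early, but its convergence theorems give no rate. We show that no polynomial rate holds in the worst case.

For every large $L$, we construct a dataset, hyper-parameters and an initialization for a fully-connected, bias-free ReLU network with identity skip connections, one permanent block and $L$ gated blocks. The gates start near 1 and all weights are trained. For any mini-batch size and any deterministic, non-summable step sizes below an inverse polynomial, the algorithm removes all $L$ gated blocks with high probability. However, it removes at most $\log_3 n$ of them in the first $n$ iterations.

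The numbers in the example are polynomially bounded, and the result survives arbitrary perturbations of the data and initialization of a small inverse-polynomial size. We also prove an exponential upper bound on the pruning time in this example, and show that a floor on the neuron norms makes that time polynomial.

## 1 Introduction

Removing whole blocks from a residual network shortens its sequential computation. If the blocks are removed during training, then training becomes cheaper as well. Guenter and Sideris [1] achieve this by multiplying each block by a Bernoulli variable and learning its parameter together with the weights. They prove that the minima of their objective are attained at deterministic networks. They also prove that projected stochastic gradient descent (SGD) converges to a stationary set, and to a local minimum if its noise is isotropic. Finally, they give a region from which a layer cannot recover.

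A layer saves training cost only after its removal. In the experiments of [1] most removals occur early, but the theorems do not say when they occur. The natural improvement would be a bound on the pruning time that is polynomial in the size of the problem, at least after a small random perturbation of the data and initialization. We show that this improvement is impossible.

The obstacle is an interaction between pruning and weight decay. While a layer is present, a neuron that could take over its work shrinks exponentially. When the layer is removed, this neuron needs a time proportional to the whole preceding run to grow back. Once it has grown back, it can make a second layer redundant, and the process repeats.

**Review of related work:** The objective of [1] comes from the unit pruning method of [2], and [3] later combined the two methods. These works establish asymptotic convergence and regions of attraction. We know of no earlier lower bound on their pruning time.

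The closest result is due to Du et al. [4]. They construct a function on which exact gradient descent passes a sequence of saddle points with geometrically growing delays. Geometrically growing delays were found much earlier by May and Leonard [5] in a model of competing species, and we borrow this idea. Exponential lower bounds are also known for softmax policy gradient [6].

The function in [4] is not a training loss, and small isotropic perturbations of the iterates remove the slowdown [4, 7]. Under an assumption on its covariance, the noise of SGD also allows saddle points to be escaped efficiently [8]. This is the reason given in [1] for expecting its noise assumption to be typically satisfied. Our lower bound holds with the actual mini-batch and gate noise of the algorithm.

Several of our tools are known. SGD noise vanishes on a neuron whose weights are zero [9]. Orthogonal inputs keep the activation patterns of ReLU neurons tractable [10]. Multiplicative growth of small coordinates governs diagonal linear networks [11, 12]. We control the noise by the perturbed-state method of stochastic approximation [13].

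**Overview of the results:** The results concern a constructed dataset and initialization, a bias-free ReLU network with identity skip connections, and SGD with polynomially small steps.

1. All $L$ gated blocks are eventually removed, but the $k$th gate stays essentially at 1 until time $3^k$. The objective decreases equally slowly (Theorem 3.1).
2. These statements hold throughout a neighborhood of inverse-polynomial radius in the data and initialization. They hold for both gate estimators of [1], and for constant as well as Robbins–Monro step sizes.
3. On the same problems, a floor on the neuron norms leads to the removal of all gated blocks in polynomial time (Theorem 3.2).

Section 2 specifies the network and the algorithm, and Section 3 states the results. Section 4 constructs the example and reduces its dynamics to differential inequalities, which are proved in Appendix A. Section 5 derives the results from these inequalities, and Section 6 concludes.

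**Notation:** The indices $i$, $j$ and $n$ refer to samples, neurons and iterations, and $k,l$ refer to blocks. We write $\|\cdot\|$ for the Euclidean or operator norm and $[\cdot]_+$ for the ReLU. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the pruning threshold $\theta_{tol}$.

## 2 Problem Formulation

### 2.1 Network Architecture

Let $N=4L+2$. We use the residual structure of [1] with identity skip connections and no biases:

$$
z^0=x\in\mathbb R^N,\qquad z^{k+1}=z^k+\xi_k\,W_2^k\,[W_1^kz^k]_+\quad(k=0,\dots,L),\qquad \hat y=\langle V,z^{L+1}\rangle. \tag{1}
$$

Block 0 has $L$ hidden neurons. It is exempt from pruning, so $\xi_0=\theta_0=1$. Each block $k\ge1$ has one hidden neuron and an independent gate $\xi_k\sim \mathrm{Bernoulli}(\theta_k)$.

Neuron $j$ has fan-in weights $u_j\in\mathbb R^N$, a row of $W_1^k$, and fan-out weights $v_j\in\mathbb R^N$, a column of $W_2^k$. Every entry of every $u_j$, $v_j$ and $V$ is trained. We denote these weights collectively by $W$.

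### 2.2 Objective and Learning Algorithm

Given $N$ samples $(x_i,y_i)$, the regression objective of [1] is

$$
\mathcal L(W,\Theta)=\mathbb E_\xi\sum_i\tfrac12(y_i-\hat y_i)^2+\frac\lambda2\|W\|^2+c\sum_{k=1}^L\theta_k .
$$

Here $c=-\log\gamma>0$ is set by the flattening hyper-prior.

Iteration $n$ of Algorithm 1 in [1] draws one gate vector $\xi$ and a mini-batch of $B$ samples with replacement. With $\hat C=\frac NB\sum_{i\in\text{batch}}\frac12(y_i-\hat y_i)^2$, it updates

$$
W\leftarrow W-\alpha_n(\nabla_W\hat C+\lambda W),\qquad
\theta_k\leftarrow\Pi_{[0,1]}\big(\theta_k+\alpha_n(\hat b_k-c)\big). \tag{2}
$$

The estimated benefit $\hat b_k$ of block $k$ is either the unbiased estimate $\hat C|_{\xi_k=0}-\hat C|_{\xi_k=1}$ or the Taylor estimate $-\partial\hat C/\partial\xi_k$.

As soon as $\theta_k<\theta_{tol}$, block $k$ is removed, and its weights and gate are set to zero permanently. We omit the stopping test of the algorithm, since stopping can only leave more blocks in place.

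We measure time by

$$
t_n=2N^3\sum_{n'<n}\alpha_{n'},
$$

which is the time of the ODE in [1] multiplied by $2N^3$. Gates are extended as constants on $[t_n,t_{n+1})$. The time at which block $k$ is removed is denoted by $P_k\in(0,\infty]$.

## 3 Main Results

**Theorem 3.1.** *Fix $\theta_{tol}\in(0,1)$, let $L$ be sufficiently large, and set $\lambda=N^5$ and $c=11.8\,N^{-2}$. There are a nominal dataset and nominal initial weights, with entries bounded by $2N^{10}$ in absolute value, for which the following holds. Assume that:*

- *every input, label and initial vector $u_j,v_j,V$ is within $N^{-10}$ of its nominal value;*
- *every gate starts in $[1-N^{-10},1]$;*
- *the step sizes are deterministic, with $0<\alpha_n\le N^{-30}$ and $\sum_n\alpha_n=\infty$.*

*Run (2) with any batch size and either estimator. Then, with probability at least $1-e^{-N}$, for all $k=1,\dots,L$:*

*(a) $\theta_k\ge1-3N^{-10}$ up to time $3^k$. In particular, $P_k>3^k$.*

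*(b) $P_k\le 2N^5\,13^k$. In particular, every gated block is removed.*

*(c) Up to time $3^k$, the objective falls at most $c\,(k+O(1))$ below its initial value. At the last removal, it has fallen by $c\,(L+O(1))$.*

Since $t_n\le n$, at most $\log_3n$ blocks are removed in the first $n$ iterations. Any polynomial training budget therefore removes only a fraction $O(\log L/L)$ of the gated blocks, although the algorithm eventually discards them all. For the harmonic schedule $\alpha_n=N^{-30}/(n+1)$, we have $t_n\le\ln n$ when $n\ge2$. The last removal then needs more than $\exp(3^L)$ iterations.

The next result shows that a small change to the algorithm avoids this delay.

**Theorem 3.2.** *Keep the assumptions of Theorem 3.1. After every iteration, rescale each neuron of block 0 with $\|(u_j,v_j)\|<N^{-4}$ to have norm $N^{-4}$. Then, with probability at least $1-e^{-N}$, we have $P_k\le24N^5k$ for all $k$.*

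For $\alpha_n=N^{-30}$, or for the Robbins–Monro schedule $\alpha_n=N^{-30}(n+1)^{-2/3}$, the modified algorithm thus finishes pruning in polynomially many iterations. The original algorithm needs exponentially many. We have not optimized the exponents.

## 4 Construction of the Example

### 4.1 Data and Initialization

Number the neurons $j=1,\dots,2L$. Neuron $2k-1$ is the $k$th neuron of block 0, which we call the $k$th *spare* neuron. Neuron $2k$ is the neuron of block $k$. Set

$$
\epsilon=N^{-2},\qquad e_{2k-1}=5,\qquad e_{2k}=12,\qquad I_j=\{2j-1,\,2j,\,2j+1\}.
$$

Neuron $j$ will be active exactly on the samples in $I_j$, so consecutive neurons share one sample.

From now on, $x_i$ and $y_i$ denote the nominal data. The inputs $x_0,\dots,x_{N-1}\in\mathbb R^N$ are unit vectors with pairwise inner products $-1/N$. They exist because this Gram matrix has the positive eigenvalues $1+1/N$ and $1/N$.

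Put $\bar r_i=1/\sqrt3$ for odd $i$. Choose $\bar r_{2j}>0$ so that

$$
g_j=\sum_{i\in I_j}\bar r_ix_i\quad\text{satisfies}\quad\|g_j\|=1+\epsilon e_j .
$$

This quadratic equation has one positive root, and the root is $1/\sqrt3+O(1/N)$. The unit vector $\nu_j=g_j/\|g_j\|$ then satisfies

$$
\langle\nu_j,x_i\rangle=\begin{cases}1/\sqrt3+O(N^{-1}),& i\in I_j,\\ -\sqrt3/N+O(N^{-2}),& i\notin I_j.\end{cases} \tag{3}
$$

The labels and the nominal initial output weights are

$$
y_0=\lambda+\lambda^2,\qquad y_i=\bar r_i-\lambda/N\quad(i\ge1),\qquad V^*=\lambda x_0 .
$$

Sample 0 activates no neuron. Its purpose is to hold $V$ near $V^*$ against the weight decay.

For each neuron, define

$$
p_j=(u_j,v_j),\qquad q_j=\frac{(\nu_j,x_0)}{\sqrt2},\qquad A_j=\langle q_j,p_j\rangle,\qquad m_j=\frac{\lambda A_j^2}{2\epsilon}. \tag{4}
$$

We call $m_j$ the *amplitude* of neuron $j$. The nominal initial $p_j$ is the positive multiple of $q_j$ with amplitude $10^{-3}$ if $j$ is odd and amplitude $12$ if $j$ is even.

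### 4.2 Reduction to Competing Amplitudes

In the next theorem, $s_k$ and $d_k$ are interpolated versions of the amplitudes $m_{2k-1}$ and $m_{2k}$. We set $d_0=s_{L+1}=0$ and $t^*=3\lambda\,13^L$. The symbol $\pm\eta$ denotes a term of absolute value at most $\eta=10^{-3}$.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, with probability at least $1-e^{-N}$, there are functions $s_k,d_k:[0,t^*]\to[0,13]$ with the following properties. They are continuously differentiable between iterations. Each $s_k$ is positive and continuous. Each $d_k$ is positive and continuous before $P_k$, and zero from $P_k$ on. Moreover:*

*R1) $0.0009\le s_k(0)\le0.0011$ and $d_k(0)\ge11.99$.*

*R2) $\dfrac{d}{dt}\log s_k=5-s_k-\tfrac13\theta_{k-1}d_{k-1}-\tfrac13\theta_kd_k\pm\eta$.*

*R3) Before $P_k$, $\dfrac{d}{dt}\log d_k=\theta_k\big(12-d_k-\tfrac13s_k-\tfrac13s_{k+1}\big)-N^2(1-\theta_k)\pm\eta$.*

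*R4) If $t\le\min(P_k,t^*)$ and $d_k\ge11.85$ on $[0,t)$, then $\theta_k\ge1-3N^{-10}$ on $[0,t]$. In particular, $t<P_k$.*

*R5) If $0\le t\le t'\le\min(P_k,t^*)$, then $\int_t^{t'}(11.79-d_k)\le3\lambda$.*

*R6) At every iterate up to time $t^*$,*

$$
\mathcal L=\mathcal L_0+\sum_{k=1}^L\big(c\theta_k+\epsilon(1-\theta_k)d_k\big)+O(\epsilon),
$$

*where $\mathcal L_0$ does not depend on the iteration.*

*The same holds for the modified algorithm of Theorem 3.2, except that $s_k$ may jump upward at iterations. In that case also $s_k\ge1/(3N)$.*

The proof is given in Appendix A. The errors in R2 are errors in the logarithmic growth rate, so R2 remains accurate however small $s_k$ becomes.

These relations explain the choice of constants. A spare neuron between two blocks of amplitude 12 decays at rate about 3. If one of the two blocks is removed, it grows at rate about 1. It then pushes the other block toward amplitude $11.625$, which is below the value $11.8$ needed to keep a gate open.

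## 5 Convergence Results

Throughout this section we work on the event of Theorem 4.1.

### 5.1 The Waiting Time Grows Geometrically

*Proof of Theorem 3.1(a).* Let $T_k$ be the first time at which $\max_{l\ge k}s_l=0.1$, or $t^*$ if there is no such time. Then $T_1\le\dots\le T_L$.

We first claim that

$$
d_l\ge11.9\quad\text{and}\quad\theta_l\ge1-3N^{-10}\qquad\text{on }[0,T_k],\text{ for all }l\ge k. \tag{5}
$$

Suppose that $t\le T_k$ is the first time at which block $l$ is removed or $d_l=11.9$. By R4, the bound on $\theta_l$ holds on $[0,t]$, so the block is not removed at $t$. Just before $t$ we have $d_l\le11.91$ and $s_l,s_{l+1}\le0.1$. There R3 gives

$$
\frac d{dt}\log d_l\ge\theta_l\Big(0.09-\frac{0.2}3\Big)-3N^{-8}-\eta>0 .
$$

Hence $d_l$ cannot reach $11.9$ from above. Together with R4, this proves (5).

Substituting (5) in R2 gives, on $[0,T_k]$,

$$
\frac d{dt}\log s_l\le1.05\quad(l\ge k),\qquad \frac d{dt}\log s_l\le-2.9\quad(l\ge k+1). \tag{6}
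$$

By R1 and the first inequality, $T_1\ge\log(90)/1.05>3$.

Now suppose that $T_{k+1}<t^*$. Then some $l\ge k+1$ has $s_l(T_{k+1})=0.1>s_l(0)$. Apply the second inequality in (6) on $[0,T_k]$. Apply the first, with $k+1$ in place of $k$, on $[T_k,T_{k+1}]$. This yields

$$
0<\log\frac{s_l(T_{k+1})}{s_l(0)}\le-2.9\,T_k+1.05\,(T_{k+1}-T_k),
$$

so $T_{k+1}\ge3T_k$. Since $t^*\ge3^L$, induction gives $T_k\ge3^k$ for every $k$. The statement now follows from (5). ∎

### 5.2 Every Gated Block Is Eventually Removed

*Proof of Theorem 3.1(b) and Theorem 3.2.* Set $P_0=0$ and assume inductively that $\tau=P_{k-1}<t^*$. Let $\ell=\max\{0,-\log s_k(\tau)\}$. We show that, for both algorithms,

$$
\min(P_k,t^*)\le\tau+2.4\,\ell+23\lambda. \tag{7}
$$

This is immediate if $P_k\le\tau$. Otherwise, consider times in $[\tau,\min(P_k,t^*))$, where $d_{k-1}=0$. Note that $\theta X-N^2(1-\theta)\le X$ whenever $\theta\in[0,1]$ and $X\ge-N^2$. Hence R2 and R3 imply

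$$
\frac d{dt}\log s_k\ge5-s_k-\frac{d_k}3-\eta,\qquad \frac d{dt}\log d_k\le12-d_k-\frac{s_k}3+\eta .
$$

The function $\Phi=\log d_k-\frac13\log s_k$ therefore satisfies

$$
\dot\Phi\le\tfrac89(11.625-d_k)+\tfrac43\eta\le\tfrac89(11.79-d_k)-0.14 .
$$

Upward jumps of $s_k$ only decrease $\Phi$. Integrating, and using R5 and $s_k,d_k\le13$, we obtain

$$
\log d_k(t)\le4+\frac\ell3+3\lambda-0.14\,(t-\tau).
$$

Thus $d_k\le1$ from time $\tau+2.4\ell+22\lambda$ on. By R5, the block can remain for at most a further time $3\lambda/10.79<\lambda$. This proves (7).

For the original algorithm, R2 gives $\frac d{dt}\log s_k\ge-4.7$ whenever $s_k\le1$. With R1, this implies $\ell\le8+4.7\tau$. Hence

$$
\min(P_k,t^*)\le13P_{k-1}+24\lambda,
$$

and by induction $P_k\le2\lambda(13^k-1)<t^*$.

For the modified algorithm, $\ell\le\log(3N)$. Hence $\min(P_k,t^*)\le P_{k-1}+24\lambda$, and by induction $P_k\le24\lambda k<t^*$. ∎

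*Proof of Theorem 3.1(c).* All summands in R6 are nonnegative, and $\epsilon=c/11.8$. Initially their sum is $c(L+O(1))$. Up to time $3^k$, part (a) shows that the summands $k,\dots,L$ are each at least $c(1-3N^{-10})$. At the last removal, all summands are zero. ∎

The convergence theorems of [1] assume a continuously differentiable activation, and Theorem 3.1 also holds for one. By R1–R3, the amplitudes of the remaining neurons have a positive lower bound on $[0,t^*]$ that depends only on $L$. By Step 1 of Appendix A, all their pre-activations then exceed some $\omega=\omega(L)>0$ in absolute value. Replacing the ReLU on $[0,\omega]$ by $2z^2/\omega-z^3/\omega^2$ gives a continuously differentiable activation with derivative at most $4/3$. On the event of Theorem 4.1, this does not change the run up to time $t^*$.

## 6 Conclusions

The layer pruning algorithm of [1] can take time exponential in the depth to remove layers that it eventually discards. The example is stable under perturbations of the data and initialization of inverse-polynomial size. The noise of SGD does not remove the delay, because it shrinks together with the neurons that have to grow back. In particular, this noise is not isotropic. Any polynomial bound on the pruning time must therefore use further assumptions or modify the algorithm. In our example, a floor on the neuron norms is a sufficient modification.

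The result is a worst-case statement. It uses a constructed initialization, strong weight decay and plain SGD with small steps. Whether the same delay occurs from standard random initializations, or with momentum or Adam, remains open.

## Appendix A: Proof of Theorem 4.1

Write $\xi_{(j)}$ and $\theta_{(j)}$ for the gate and gate parameter of the block containing neuron $j$. Removed or nonexistent neurons have amplitude zero. Let $\mathcal G$ be the set of states in which $\|V-V^*\|\le N^{-3}$ and every remaining neuron satisfies

$$
A_j>0,\qquad \|p_j-A_jq_j\|\le\frac{A_j}{10N},\qquad m_j\le14 .
$$

The nominal initial $A_j$ are of order $N^{-7/2}$. The actual initial state therefore lies in $\mathcal G$, and its amplitudes satisfy R1.

**Step 1: One iteration in $\mathcal G$.** In $\mathcal G$ we have $\|p_j\|^2=O(N^{-7})$. If $z=x_i+O(N^{-7})$, then (3) gives

$$
\langle u_j,z\rangle\ge A_j/N\quad(i\in I_j),\qquad \langle u_j,z\rangle\le-A_j/N\quad(i\notin I_j).
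$$

Each sample belongs to at most two sets $I_j$. Induction over the blocks now gives three facts, for every gate vector and for the perturbed data:

- neuron $j$ is active exactly on $I_j$;
- every state on sample $i$ is $x_i+O(N^{-7})$;
- the gradient $\delta_i$ of $\hat y_i$ with respect to any state is $\lambda(x_0+O(N^{-7}))$.

For $i\in I_j$, it follows that both $\langle V,v_j\rangle\langle u_j,z_i\rangle$ and $\langle\delta_i,v_j\rangle\langle u_j,z_i\rangle$ equal $\epsilon m_j/\sqrt3+O(N^{-3})$. Here $z_i$ is the input of the block, and $\delta_i$ is taken at its output. The residual $r_i$, the actual label minus $\hat y_i$, is therefore

$$
r_i=\bar r_i-\frac\epsilon{\sqrt3}\sum_{j:\,i\in I_j}\xi_{(j)}m_j+O(N^{-3}),\qquad i\ge1. \tag{8}
$$

Put $h_n=\lambda\alpha_n\le N^{-25}$. The update of neuron $j$ is exactly $p_j\leftarrow p_j+h_n\hat M_jp_j$, where

$$
\hat M_j=\begin{bmatrix}-I&\hat G_j^T\\ \hat G_j&-I\end{bmatrix},\qquad
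\hat G_j=\frac{\xi_{(j)}N}{\lambda B}\sum_{\substack{i\in\text{batch}\\ i\in I_j}}r_i\,\delta_iz_i^T .
$$

We drop the hat to denote expectation conditional on the past. By (8),

$$
G_j=\theta_{(j)}\,x_0\,(g_j-\epsilon f_j)^T+O(N^{-3}), \tag{9}
$$

where

$$
f_j=\frac1{\sqrt3}\Big(m_j\sum_{i\in I_j}x_i+\theta_{(j-1)}m_{j-1}x_{2j-1}+\theta_{(j+1)}m_{j+1}x_{2j+1}\Big).
$$

Write the update of the output weights as $V\leftarrow V+h_n\hat F$. The samples $i\ge1$ contribute $O(N)$ to $\lambda F$. The perturbation of sample 0 contributes $O(\lambda^2N^{-10})=O(1)$. Since $y_0=\lambda+\lambda^2$, we get

$$
F=-(I+x_0x_0^T/\lambda)(V-V^*)+O(N^{-4}). \tag{10}
$$

Only the three samples in $I_{2k}$ contribute to $\hat b_k$. For the unbiased estimator, such a sample contributes the difference of its two residuals times their average. For the Taylor estimator, it contributes $r_i\langle\delta_i,v_{2k}\rangle\langle u_{2k},z_i\rangle$. In both cases the contribution is $\epsilon m_{2k}/3+O(N^{-3})$, so

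$$
b_k=\epsilon\,\big(m_{2k}+O(1/N)\big). \tag{11}
$$

**Step 2: The noise.** Stack the entries of all $\hat M_j-M_j$, $\hat F-F$ and $\hat b_k-b_k$ in a vector $\zeta_n$. Set $\zeta_n=0$ once the state has left $\mathcal G$, and set the entries of removed blocks to zero. The $\zeta_n$ are martingale differences with $\|\zeta_n\|=O(N^6)$. The largest term is the contribution of sample 0 to $\hat F$.

We use the following inequality of Pinelis [14, Theorem 3.5]. Suppose that a Hilbert-space martingale starts at zero and that its increments are bounded in norm by constants $\beta_n$. Then its norm ever reaches $r$ with probability at most $2\exp(-r^2/(2\sum\beta_n^2))$.

Divide the iterations into consecutive windows on which $\sum h_n\in[1,2]$. At most $O(N^713^L)$ windows meet $[0,t^*]$. On each window, the martingale $\sum h_n\zeta_n$ has $\sum\beta_n^2=O(N^{-13})$. Its partial sums therefore stay below $r=N^{-5}/6$, except with probability $e^{-\Omega(N^3)}$. With probability at least $1-e^{-N}$ this holds on all these windows, and we assume so from now on.

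Define $R_0=0$ and

$$
R_{n+1}=(1-h_n)R_n+h_n\zeta_n .
$$

By summation by parts, the noise from the current window contributes at most $2r$ to $R_n$. A full window multiplies the preceding value by at most $e^{-1}$. Hence

$$
\|R_n\|\le2r+\frac{2r}{1-e^{-1}}\le N^{-5}. \tag{12}
$$

Below, $R_n$ also denotes the component that belongs to the variable under discussion.

**Step 3: The weights.** Suppose that the state has been in $\mathcal G$ at all iterations up to $n$. Fix a remaining neuron and omit its index. Set $\tilde p_n=(I-R_n)p_n$ and $\tilde V_n=V_n-R_n$. Direct substitution gives

$$
\tilde p_{n+1}=\tilde p_n+h_n(M+R_n-R_{n+1}\hat M)p_n,\qquad \tilde V_{n+1}=\tilde V_n+h_n(F+R_n).
$$

Interpolate linearly in the variable $\sum h_n=t/(2\epsilon)$, and denote differentiation in this variable by a prime. We have $\|\hat M\|=O(N)$ and $\|M\|=O(1)$. Hence (10) and (12) yield, up to iteration $n+1$,

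$$
\tilde p\,'=M\tilde p+O(N^{-4})\|\tilde p\|,\qquad
\tilde V'=-(I+x_0x_0^T/\lambda)(\tilde V-V^*)+O(N^{-4}).
$$

The second equation gives $\|\tilde V-V^*\|=O(N^{-4})$.

For the first equation, let $H(u,v)=(\langle x_0,v\rangle\nu,\ \langle\nu,u\rangle x_0)$. This map is symmetric, satisfies $Hq=q$, and is negative semidefinite on $q^\perp$. By (9),

$$
M=\theta\|g\|H-I+O(\epsilon).
$$

Write $\tilde p=\tilde Aq+w$ with $w\perp q$, and let $\rho=\|w\|/\tilde A$. As long as $\rho\le1$, we have almost everywhere

$$
\tilde A'=\big(\theta\|g\|-1+O(\epsilon)\big)\tilde A,\qquad \|w\|'\le-\|w\|+O(\epsilon)\tilde A .
$$

Thus $\tilde A$ stays positive and $\rho'\le-\theta_{tol}\,\rho+O(\epsilon)$. Since $\rho(0)=O(N^{-6})$, it follows that $\rho=O(N^{-2})$.

Using (9) again, together with $\langle q,Mw\rangle=O(\epsilon)\|w\|$, we find

$$
(\log\tilde A)'=\theta\big(1+\epsilon e-\epsilon\langle\nu,f\rangle\big)-1+O(N^{-3}).
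$$

Let $\tilde m_j=\lambda\tilde A_j^2/(2\epsilon)$. It differs from the amplitude at the latest iterate by $O(N^{-5})$. Evaluating $\langle\nu_j,f_j\rangle$ with (3) and returning to the time $t$ gives

$$
\frac d{dt}\log\tilde m_j=\theta_{(j)}\Big(e_j-\tilde m_j-\tfrac13\theta_{(j-1)}\tilde m_{j-1}-\tfrac13\theta_{(j+1)}\tilde m_{j+1}\Big)-\frac{1-\theta_{(j)}}\epsilon+O(1/N). \tag{13}
$$

The right side is negative when $\tilde m_j\ge12.5$, so $\tilde m_j\le13$.

The bounds on $\tilde V$, $\rho$ and $\tilde m_j$, combined with (12), place iterate $n+1$ in $\mathcal G$. By induction, the state stays in $\mathcal G$ up to time $t^*$. Define $s_k=\tilde m_{2k-1}$ and $d_k=\tilde m_{2k}$. Then (13) gives R2 and R3.

In the modified algorithm, a rescaling multiplies $p_j$ and $\tilde p_j$ by the same factor greater than 1. It leaves $\rho$ unchanged and results in amplitude $(1+o(1))/(2N)$. The argument therefore still applies, with upward jumps of $s_k$ and with $s_k\ge1/(3N)$.

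**Step 4: The gates.** By definition, $h_n\zeta_n=R_{n+1}-R_n+h_nR_n$. Combining this with (11) and (12) gives, for $t_{n_1}\le t_{n_2}\le\min(P_k,t^*)$,

$$
\sum_{n_1\le n<n_2}\alpha_n(\hat b_k-c)=\frac1{2\lambda}\int_{t_{n_1}}^{t_{n_2}}\big(d_k-11.8+O(1/N)\big)\,dt+E,\qquad|E|\le2N^{-10}. \tag{14}
$$

In the rest of this step, gate values are taken before the removal rule is applied. A single gate step is smaller than $\theta_{tol}$, so the projection at 0 never acts.

For R4, take any $t_{n_2}\le t$. Let $n_1\le n_2$ be the last iterate at which $\theta_k=1$, or 0 if there is none. No projection acts between $n_1$ and $n_2$, and the integral in (14) is nonnegative. Hence $\theta_k(t_{n_2})\ge1-N^{-10}-2N^{-10}$.

For R5, the projection at 1 can only decrease the gate. The left side of (14) is therefore at least $\theta_k(t_{n_2})-\theta_k(t_{n_1})\ge-1$. This gives

$$
\int_{t_{n_1}}^{t_{n_2}}(11.79-d_k)\,dt\le2\lambda(1+2N^{-10}).
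$$

Rounding arbitrary endpoints down to iteration times changes the integral by $o(1)$, which proves R5.

**Step 5: The objective.** The loss on sample 0 plus $\frac\lambda2\|V\|^2$ is a quadratic function of $V$. Its gradient at $V^*$ is $O(1)$ and its Hessian is $O(\lambda)$. Since $\|V-V^*\|=O(N^{-4})$, it is constant up to $O(N^{-3})$.

By (8), the expected loss on the other samples is

$$
\tfrac12\sum_{i\ge1}\bar r_i^2-\epsilon\sum_j\theta_{(j)}m_j+O(N^{-2}).
$$

By (4) and the definition of $\mathcal G$, the weight decay of the neurons is $\epsilon\sum_jm_j+O(N^{-3})$. Adding these terms and $c\sum_k\theta_k$ gives R6. ∎
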